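\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}

\title{Axiomatising De Re and De Dicto Knowledge\\ in Egocentric Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{{\sf R}}
\newcommand{\D}{{\sf D}}
\newcommand{\bR}{\overline{\sf R}}
\newcommand{\bD}{\overline{\sf D}}
\newcommand{\Fit}{\mathrm{Fit}}
\newcommand{\Adm}{\mathrm{Adm}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cast}{\mathrm{cast}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\HH}{\mathfrak{H}}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Ovchinnikova introduced egocentric modalities for de re and de dicto knowledge about agents with nonrigid names, and left their axiomatisation open. The paper gives a sound and strongly complete axiomatisation for any nonempty set of names. It is infinite, and with two or more names this is unavoidable: no system of truth-preserving axioms and rules in a bounded number of variables is complete. With the standard rules, the logic of both modalities is finitely axiomatisable exactly when there is one name, the logic of de dicto knowledge exactly when there are at most two, and the logic of de re knowledge never. In each negative case infinitely many non-canonical axioms are needed, and de re knowledge alone also needs axioms of unbounded modal depth.
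\end{abstract}

\section{Introduction}

In an egocentric logic, a formula states a property of an agent~\cite{prior}. To speak about knowledge as well, one evaluates formulae at pairs consisting of a world and an agent~\cite{gh}. Naumov and Ovchinnikova~\cite{no} use this setting to separate two kinds of knowledge involving a name, say Ann, whose bearer varies from world to world. The statement
$$w,a\Vdash\R_{Ann}\,\text{``is a logician''}$$
says that $a$ knows {\em de re}, of the person called Ann in world $w$, that this person is a logician. With $\D_{Ann}$ in place of $\R_{Ann}$, it says that $a$ knows {\em de dicto} that whoever is called Ann is a logician. An auxiliary modality $@_{Ann}$ passes to the bearer of the name without changing the world. They prove that neither of $\R$ and $\D$ defines the other, and leave open the problem of finding a complete logical system for the two. We solve this problem.

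Two examples show what such a system has to capture. Write $\bR_n$ for $\neg\R_n\neg$ and $\bD_n$ for $\neg\D_n\neg$. Suppose that each agent works in one of several departments, and let $\gamma_j$ mean ``works in department $j$''. Ann works in one of them, and nobody, including Ann, can rule out a truth. Thus every agent satisfies
\begin{equation}\label{departments}
\bigvee_j\bR_{Ann}(\gamma_j\wedge\bR_{Ann}\gamma_j).
\end{equation}
There is one such principle for each number of departments. Next, for the agent who is herself Ann, the modality $\R_{Ann}$ expresses knowledge about herself, which is subject to introspection. Thus every agent satisfies
$$\D_{Ann}(\R_{Ann}\D_{Bob}\phi\vee\R_{Ann}\neg\D_{Bob}\phi).$$
With $@$ available, all such principles follow from five simple axioms. Without it, the language cannot single out the actual world among those that an agent considers possible, and the situation changes.

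We prove three groups of results. First, we give strongly complete axiomatisations for $\R$ and $\D$ with $@$ (Theorem~\ref{at theorem}), for $\R$ and $\D$ without $@$ (Theorem~\ref{main theorem}), and for each of them alone (Theorem~\ref{alone theorem}). Second, we determine when finitely many axioms suffice over Modus Ponens and Necessitation (Theorem~\ref{classification}). For a finite nonempty set $N$ of names, the answer is this:
\begin{center}
\begin{tabular}{l|l}
modalities & finitely axiomatisable\\ \hline
$\R,\D,@$ & always\\
$\D$ & if and only if $|N|\le 2$\\
$\R,\D$ & if and only if $|N|=1$\\
$\R$ & never
\end{tabular}
\end{center}
Third, we strengthen the negative entries. In each of them, the number of variables cannot be bounded even if arbitrary truth-preserving rules are allowed (Theorem~\ref{variables theorem}), and every axiomatisation has infinitely many non-canonical axioms (Theorem~\ref{canonical theorem}). The logic of $\R$ has no axiomatisation of bounded modal depth (Theorem~\ref{depth theorem}), although depth seven is enough once $\D$ is added. Finally, we show that with agent-specific names one axiom schema suffices for $\R$ and $\D$ (Theorem~\ref{specific theorem}).

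\section{Epistemic Model with Extensions}

We fix a nonempty set $N$ of names, of any cardinality, and a countably infinite set of propositional variables. The models and their semantics are those of~\cite{no}.

\begin{definition}
An epistemic model (with extensions) consists of a set $W$ of worlds, a set $\mathcal A$ of agents, an equivalence relation $\sim_a$ on $W$ for each agent $a$, a function $e_w:N\to\mathcal A$ for each world $w$, and a set $\pi(p)\subseteq W\times\mathcal A$ for each variable $p$.
\end{definition}

\section{Syntax and Semantics}

The language $\Phi_{RD@}$ is built from variables by Boolean connectives and the modalities $\R_n,\D_n,@_n$ for $n\in N$. Its sublanguages $\Phi_{RD}$, $\Phi_R$, and $\Phi_D$ use only the modalities shown in the subscript.

\begin{definition}\label{sat}
The relation $w,a\Vdash\phi$ has the usual Boolean clauses and the following ones:
\begin{enumerate}
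\item $w,a\Vdash p$ if $(w,a)\in\pi(p)$,
\item $w,a\Vdash @_n\phi$ if $w,e_w(n)\Vdash\phi$,
\item $w,a\Vdash\R_n\phi$ if $u,e_w(n)\Vdash\phi$ for all $u\sim_a w$,
\item $w,a\Vdash\D_n\phi$ if $u,e_u(n)\Vdash\phi$ for all $u\sim_a w$.
\end{enumerate}
A formula is valid if it holds at all pairs $(w,a)$ of all epistemic models. The logic of a language is the set of its valid formulae.
\end{definition}

Given a set of axioms, we write $\vdash\phi$ if $\phi$ is derivable from their substitution instances, tautologies, and the formulae $\Box(\psi\to\chi)\to(\Box\psi\to\Box\chi)$ by Modus Ponens and Necessitation. Here $\Box$ ranges over the modalities of the language. The set {\em axiomatises} the logic if the derivable formulae are exactly the valid ones. It is {\em strongly complete} if each consistent set of formulae holds at some pair of some epistemic model.

We also use ordinary Kripke frames~\cite{brv}, whose points we call {\em states}. The sets of successors of a state $s$ for $\R_n$ and $\D_n$ are written $R_n(s)$ and $D_n(s)$. By Definition~\ref{sat}, each epistemic model has an associated frame with states $W\times\mathcal A$. A frame is an {\em image} of another if there is a bounded morphism from the latter onto the former, with respect to the modalities of the former. The states of the {\em canonical frame} of a set of axioms are the maximal consistent sets, and $t$ is a $\Box$-successor of $s$ if $\{\phi\mid\Box\phi\in s\}\subseteq t$. Under the canonical valuation, each of its states satisfies exactly its own members.

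\section{Axioms}

For the language $\Phi_{RD@}$ we use the following axioms, for all $m,n\in N$:
\begin{enumerate}
\item Functionality: $@_n\neg\phi\leftrightarrow\neg@_n\phi$,
\item Agreement: $@_m@_n\phi\leftrightarrow@_n\phi$,
\item Truth: $\R_n\phi\to@_n\phi$,
\item Translation: $\D_n\phi\leftrightarrow\R_m@_n\phi$,
\item Self-Knowledge: $@_n(\R_n\D_m\phi\vee\R_n\neg\D_m\phi)$.
\end{enumerate}
The first three are clearly valid, and Translation is Theorem~1 of~\cite{no}. For Self-Knowledge, let $b=e_w(n)$. The $\R_n$-successors of $(w,b)$ are the pairs $(u,b)$ with $u\sim_b w$, and these pairs agree on $\D_m\phi$.

In $\Phi_{RD}$ we can speak about a world only indirectly. A {\em description over $F$}, where $F\subseteq N$ is finite and nonempty, is a tuple $\alpha=(\alpha_n)_{n\in F}$ of formulae. It {\em describes} a world $u$ if $u,e_u(n)\Vdash\alpha_n$ for all $n\in F$. For a finite set $\Sigma$ of formulae, let $\Delta(F,\Sigma)$ be the finite set of descriptions over $F$ whose entries have the form $\bigwedge_{\phi\in\Sigma}\pm\phi$. Every world is described by a member of $\Delta(F,\Sigma)$. For a description $\alpha$ over $F$ and a set $Q\subseteq\Delta(F,\Sigma)$, put
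\begin{align*}
\Fit(\alpha)&=\bigwedge_{n\in F}(\bR_n\alpha_n\wedge\bD_n\alpha_n),\\
\Adm(\alpha)&=\bigwedge_{n\in F}(\bR_n\Fit(\alpha)\wedge\bD_n\alpha_n),\\
\alpha^+_n&=\alpha_n\wedge\Fit(\alpha)\wedge\R_n\Adm(\alpha)\qquad(n\in F),\\
\Cov(Q)&=\bigvee_{\alpha\in Q}\Fit(\alpha)\ \wedge\ \bigwedge_{n\in F}\Big(\R_n\bigvee_{\alpha\in Q}\Fit(\alpha)\ \wedge\ \D_n\bigvee_{\alpha\in Q}\alpha_n\Big).
\end{align*}
The axioms for $\Phi_{RD}$ are the following, for all $F$, $\Sigma$, $Q\subseteq\Delta(F,\Sigma)$, and $m\in F$. The condition $\alpha\notin Q$ abbreviates $\alpha\in\Delta(F,\Sigma)\setminus Q$.
\begin{enumerate}\setcounter{enumi}{5}
\item Cover: $\Cov(Q)\vee\bigvee_{\alpha\notin Q}\Adm(\alpha^+)$,
\item Introspection: $\D_m\big(\R_m\Cov(Q)\vee\bigvee_{\alpha\notin Q}\R_m\Adm(\alpha^+)\big)$.
\end{enumerate}
Informally, Cover says that an agent either knows that the world has a description in $Q$ or considers some other description possible. Introspection says that the bearer of a name knows one of these alternatives about herself. All these axioms are substitution instances of those in which $\Sigma$ consists of variables, and the latter have modal depth at most seven.

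\begin{lemma}\label{soundness}
The Cover and Introspection axioms are valid.
\end{lemma}
\begin{proof}
Suppose that $\alpha$ describes $u$. By reflexivity, $u,b\Vdash\Fit(\alpha)$ for every agent $b$. Hence $w,a\Vdash\Adm(\alpha)$ whenever $w\sim_a u$. In particular, $v,e_u(n)\Vdash\Adm(\alpha)$ whenever $v\sim_{e_u(n)}u$. Therefore $\alpha^+$ also describes $u$.

Consider an agent $a$ and a class $C$ of $\sim_a$. If each world in $C$ is described by a member of $Q$, then $w,a\Vdash\Cov(Q)$ for all $w\in C$. Otherwise, some $\alpha\notin Q$ describes a world in $C$, and then $w,a\Vdash\Adm(\alpha^+)$ for all $w\in C$. This proves Cover. It also proves Introspection, because the $\R_m$-successors of $(u,e_u(m))$ are the pairs $(w,e_u(m))$ with $w$ in one class of the agent $e_u(m)$.
\end{proof}

\section{Related Axiomatisations in Logic Literature}

Complete egocentric systems are known for knowing who~\cite{en,ent} and for de re and de dicto awareness~\cite{np}. They concern different modalities, and each has a primitive modality for knowledge about oneself. Our Lemma~\ref{representation} fills a table of worlds and agents step by step, as does the matrix technique of Naumov and Tao~\cite{nt}, also used in~\cite{np}. Wang, Wei, and Seligman~\cite{wws} axiomatise de re and de dicto knowledge in a richer language with agent variables, equality, and assignments. Their axioms use these devices, so they are not axioms for $\Phi_{RD}$.

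Our other tools come from general modal logic. Hughes~\cite{hughes} axiomatised the frames in which each state has a reflexive successor and showed that their logic is not finitely axiomatisable. Formula~\eqref{departments} is a version of his axioms. The idea of replacing existential witnesses by disjunctions over finite partitions is developed in general by Hodkinson~\cite{hodkinson}. The use of chromatic numbers and inverse limits against canonical axiomatisations is due to Hodkinson and Venema~\cite{hv} and Goldblatt and Hodkinson~\cite{goldblatt}. Kikot~\cite{kikot} extends it to a dichotomy for frame conditions of the form $\forall x\exists\bar y$ followed by a conjunction of atoms. The frames in Section~\ref{graphs} follow his idea of copying a cycle of witnesses along a graph. The frame conditions that we derive have further quantifier alternations and, for $\Phi_R$, are recursive, so his dichotomy does not apply to them.

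\section{Technical Results}

\subsection{From frames to epistemic models}

Consider a frame for $\Phi_{RD@}$ in which each state $s$ has exactly one $@_n$-successor $s^n$. The {\em cast} of $s$ is the tuple $\cast(s)=(s^n)_{n\in N}$.

\begin{definition}
Such a frame is regular if each state $s$ has a set $V(s)$ of casts, its view, such that for all $s$ and $n$:
\begin{itemize}
\item[(F1)] $\cast(s^n)=\cast(s)$,
\item[(F2)] $s^n\in R_n(s)$,
\item[(F3)] $V(s)=\{\cast(t)\mid t\in R_n(s)\}$ and $D_n(s)=\{c_n\mid c\in V(s)\}$,
\item[(F4)] $V(t)=V(s^n)$ for all $t\in R_n(s^n)$.
\end{itemize}
A regular frame is full if for each $s$ and $c\in V(s)$ some state has cast $c$ and view $V(s)$.
\end{definition}
Note that $\cast(s)\in V(s)$ by (F1)--(F3).

\begin{lemma}\label{representation}
Each full regular frame is an image of the frame of an epistemic model.
\end{lemma}
\begin{proof}
Let $S$ be the set of states and let $\kappa\ge|S|$ be an infinite cardinal. We create worlds in $\omega$ stages. Each world $w$ comes with a cast $c^w$ and with its own pairwise distinct new agents $e_w(n)$, for $n\in N$. We also build a partial map $h$ from world-agent pairs to $S$ and, for each agent $a$, a family of disjoint sets of worlds called $a$-blocks. Two conditions are maintained:
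\begin{itemize}
\item[(I1)] $h(w,e_w(n))=c^w_n$, and $\cast(h(w,a))=c^w$ whenever $h(w,a)$ is defined.
\item[(I2)] If $u$ is in an $a$-block $C$, then $V(h(u,a))=\{c^v\mid v\in C\}$ and, for each $n$, $R_n(h(u,a))=\{h(v,e_u(n))\mid v\in C\}$, all these values of $h$ being defined.
\end{itemize}
Start with one extra agent $a_0$, no blocks, and a world $w_s$ for each $s\in S$. Put $c^{w_s}=\cast(s)$, $h(w_s,a_0)=s$, and $h(w_s,e_{w_s}(n))=s^n$.

At each stage, treat every existing pair $(w,a)$ such that $w$ is in no $a$-block. If $h(w,a)$ is undefined, let it be any state with cast $c^w$. Put $s=h(w,a)$. For each $c\in V(s)$ create $\kappa$ new worlds with cast $c$, used only for this pair. Together with $w$ they form a new $a$-block $C$, whose set of casts is $V(s)$. By (F1)--(F3) and the choice of $\kappa$:
\begin{itemize}
\item[$(*)$] If $u\in C$, $n\in N$, and $t$ has cast $c^u$ and view $V(s)$, then there is a surjection $g:C\to R_n(t)$ such that $g(u)=c^u_n$ and $\cast(g(v))=c^v$ for all $v\in C$.
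\end{itemize}
First, give $h(v,a)$ a value with cast $c^v$ and view $V(s)$ for each new $v\in C$. If $a=e_w(m)$ for some $m$, then $s=s^m$. In this case apply $(*)$ to $w,m,s$ and put $h(v,a)=g(v)$; the view is correct by (F4). Otherwise use fullness. Second, for all $u\in C$ and $n\in N$ with $e_u(n)\ne a$, apply $(*)$ to $u,n,h(u,a)$ and put $h(v,e_u(n))=g(v)$ for $v\in C$.

These assignments do not conflict. Different applications of $(*)$ within a block concern different agents. Each assigned pair involves a world or an agent created for this block, except for the pairs $(w,e_w(n))$, which keep their values. Conditions (I1) and (I2) are preserved.

In the end $h$ is total and onto, and the $a$-blocks partition the worlds. Let them be the classes of $\sim_a$. Then $h$ is a bounded morphism for $@_n$ by (I1), for $\R_n$ by (I2), and for $\D_n$ by (I1), (I2), and (F3).
\end{proof}

\begin{lemma}\label{transfer}
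Suppose that a frame for one of our languages is an image of a regular frame. Then any set of formulae that holds at one of its states under some valuation also holds at a pair of an epistemic model. In particular, all valid formulae are valid on this frame.
\end{lemma}
\begin{proof}
Extend the regular frame as follows. For each state $s$ and each $c\in V(s)$, add a state $t$ with $\cast(t)=c$, $R_n(t)=R_n(s)\cup\{c_n\}$, $D_n(t)=D_n(s)$, and $V(t)=V(s)$. The new states are not successors of any state. The result is regular and full, and the old frame is a generated subframe of it. Now apply Lemma~\ref{representation} and pull the valuation back.
\end{proof}

\begin{theorem}[completeness]\label{at theorem}
Axioms 1--5 are sound and strongly complete for $\Phi_{RD@}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{transfer}, it suffices to show that the canonical frame is regular. By Functionality, $s^n=\{\phi\mid @_n\phi\in s\}$ is the only $@_n$-successor of $s$. Agreement gives (F1), and Truth gives (F2).

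We claim that $D_n(s)=\{t^n\mid t\in R_m(s)\}$ for all $m,n$. The inclusion $\supseteq$ is immediate from Translation. For $d\in D_n(s)$, the set $\{\phi\mid\R_m\phi\in s\}\cup\{@_n\psi\mid\psi\in d\}$ is consistent. Otherwise $\R_m@_n\neg\psi\in s$, and so $\D_n\neg\psi\in s$, for some $\psi\in d$. A maximal consistent extension $t$ of this set has $t\in R_m(s)$ and $t^n=d$.

Fix a name $k$ and let $V(s)=\{\cast(d)\mid d\in D_k(s)\}$. The claim and (F1) give (F3). By Self-Knowledge, all members of $R_n(s^n)$ contain the same formulae $\D_k\phi$, so they have the same view. One of them is $s^n$. This proves (F4).
\end{proof}

\subsection{Recovering modality $@$}

In a frame without $@$, the casts and views have to be guessed. Let $S$ be the set of states of a frame for $\Phi_{RD}$, and let $c\in S^N$. A state $s$ {\em fits} $c$ if $c_n\in R_n(s)\cap D_n(s)$ for all $n$. It {\em admits} $c$ if, for all $n$, we have $c_n\in D_n(s)$ and some member of $R_n(s)$ fits $c$. A set $K\subseteq S^N$ is a {\em range} for $s$ if
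\begin{itemize}
\item[(K1)] $s$ admits each member of $K$,
\item[(K2)] $s$ and each member of each $R_n(s)$ fit some member of $K$,
\item[(K3)] each member of each $D_n(s)$ equals $c_n$ for some $c\in K$.
\end{itemize}

\begin{definition}
The frame is coherent if there is a set $\C\subseteq S^N$ such that
\begin{itemize}
\item[(C1)] each state has a range included in $\C$,
\item[(C2)] for all $c\in\C$ and $n\in N$, the state $c_n$ fits $c$, and some set $K_{c,n}$ with $c\in K_{c,n}\subseteq\C$ is a range for all members of $R_n(c_n)$.
\end{itemize}
\end{definition}
For frames for $\Phi_R$ we use the same definitions with all requirements on $D_n$ deleted.

\begin{lemma}\label{coherent lemma}
A coherent frame is an image of a regular frame. If $\C$ itself is a range for every state, then it is an image of a full regular frame.
\end{lemma}
\begin{proof}
The new states are the triples $(s,c,K)$ such that $K\subseteq\C$ is a range for $s$, $c\in K$, and $s$ fits $c$. Whenever $t$ fits $c\in\C$, some triple starts with $t,c$. Indeed, $t$ admits $c$ because each $c_n$ fits $c$, so $c$ can be added to any range for $t$.

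For $c\in\C$, let $\hat c_n=(c_n,c,K_{c,n})$. This is a state because $c_n\in R_n(c_n)$. For $x=(s,c,K)$, define
$$\cast(x)=\hat c,\qquad V(x)=\{\hat d\mid d\in K\},\qquad D_n(x)=\{\hat d_n\mid d\in K\}.$$
Let $R_n(x)$ consist of the triples $(t,d,L)$ with $t\in R_n(s)$ and $d\in K$, where we also require $L=K$ if $x=\hat c_n$. Whenever $t\in R_n(s)$ fits $d\in K$, some member of $R_n(x)$ starts with $t,d$. This follows from the first paragraph if $x\ne\hat c_n$, and from (C2) if $x=\hat c_n$.

Conditions (F1), (F2), and (F4) hold by definition, and (F3) follows from (K1). The projection to the first coordinate is onto by (C1) and (K2). It is a bounded morphism for $\R_n$ by (K2), and for $\D_n$, if present, by (K1) and (K3).

For the second statement, take $K_{c,n}=\C$ and use only the triples with $K=\C$. All states then have the same view, so the frame is full.
\end{proof}

In a frame for $\Phi_D$, say that $s$ {\em fits} $c$ if $c_n\in D_n(s)$ for all $n$. Call $c$ a {\em clique} if each $c_n$ fits $c$.

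\begin{lemma}\label{clique lemma}
Suppose that each state $s$ of a frame for $\Phi_D$ fits a clique, and that each member of each $D_n(s)$ equals $c_n$ for a clique $c$ that $s$ fits. Then the frame is an image of a full regular frame.
\end{lemma}
\begin{proof}
Take the pairs $(s,c)$ in which $s$ fits the clique $c$, and let $(s,c)^n=(c_n,c)$. With $d$ ranging over the cliques that $s$ fits, put
$$R_n(s,c)=\{(c_n,c)\}\cup\{(s,d)\}_d,\qquad D_n(s,c)=\{(d_n,d)\}_d,\qquad V(s,c)=\{\cast(s,d)\}_d.$$
Conditions (F1)--(F3) are immediate. The view depends only on the first coordinate. This gives fullness, and it gives (F4) because all members of $R_n(c_n,c)$ have first coordinate $c_n$. By assumption, the first projection is onto and is a bounded morphism for each $\D_n$.
\end{proof}

\subsection{Completeness for $\R$ and $\D$}\label{main section}

Let $S$ be the set of states of the canonical frame of the Cover and Introspection axioms. We show that this frame is coherent, with
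$$\C=\{c\in S^N\mid\text{for all $n$, $c_n$ fits $c$ and each member of $R_n(c_n)$ admits $c$}\}.$$

A description $\beta$ over $F$ is {\em true of} $c\in S^N$ if $\beta_n\in c_n$ for all $n\in F$. A description $\alpha$ over a superset of $F$ {\em refines} $\beta$ if $\vdash\alpha_n\to\beta_n$ for all $n\in F$. In that case, $\vdash\Fit(\alpha)\to\Fit(\beta)$ and $\vdash\Adm(\alpha)\to\Adm(\beta)$. Note that $\alpha^+$ refines $\alpha$.

\begin{lemma}\label{approximation}
If $\Fit(\beta)\in s$ for all $\beta$ true of $c$, then $s$ fits $c$. If $\Adm(\beta)\in s$ for all $\beta$ true of $c$, then $s$ admits $c$.
\end{lemma}
\begin{proof}
In the first case $\bR_n\phi,\bD_n\phi\in s$ for all $\phi\in c_n$, so $s$ fits $c$. In the second case $c_n\in D_n(s)$ for the same reason. Finitely many descriptions true of $c$ have a common refinement $\beta$ that is true of $c$ and has an entry for $n$. For it, $\bR_n\Fit(\beta)\in s$. Hence $\{\phi\mid\R_n\phi\in s\}\cup\{\Fit(\beta)\mid\beta\text{ is true of }c\}$ is consistent. Any maximal consistent extension belongs to $R_n(s)$ and fits $c$.
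\end{proof}

An {\em index} is a pair $i=(F,\Sigma)$ as in the axioms. Indices are directed by inclusion. Fix an ultrafilter on them that contains each set $\{i\mid i\ge i_0\}$; the words ``almost all'' refer to it. Given $\alpha^i\in\Delta(i)$ for almost all $i$, define the {\em limit} $c$ by
$$c_n=\{\phi\mid\ \vdash\alpha^i_n\to\phi\text{ for almost all }i\}.$$

\begin{lemma}\label{limit}
Suppose that all entries of $(\alpha^i)^+$ are consistent for almost all $i$. Then $c\in\C$, and for any $s\in S$:
\begin{enumerate}
\item if $\Fit(\alpha^i)\in s$ for almost all $i$, then $s$ fits $c$;
\item if $\Adm(\alpha^i)\in s$ for almost all $i$, then $s$ admits $c$;
\item if $\alpha^i_n\in s$ for almost all $i$, then $c_n=s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Finitely many members of $c_n$ all follow from one consistent formula $\alpha^i_n$. Each formula belongs to $\Sigma$, and so is decided by $\alpha^i_n$, for almost all $i$. Thus $c_n\in S$. If $\beta$ is true of $c$, then $\alpha^i$ refines $\beta$ for almost all $i$. Items 1 and 2 therefore follow from Lemma~\ref{approximation}. In item 3 we have $c_n\subseteq s$, and both sets are maximal.

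Let $\beta$ be true of $c$, and let $\eta=\Fit(\beta)\wedge\R_n\Adm(\beta)$. For almost all $i$, the consistent formula $(\alpha^i)^+_n$ implies both $\alpha^i_n$ and $\eta$. Thus $\neg\eta\notin c_n$, that is, $\eta\in c_n$. By Lemma~\ref{approximation}, $c_n$ fits $c$ and each member of $R_n(c_n)$ admits $c$. Hence $c\in\C$.
\end{proof}

\begin{lemma}\label{key}
Let $T\subseteq S$ be either a singleton or a set $R_m(d)$, where $d$ is a $\D_m$-successor of some state. Then $K_T=\{c\in\C\mid\text{all members of $T$ admit }c\}$ is a range for each $t\in T$.
\end{lemma}
\begin{proof}
Fix $t\in T$. Condition (K1) holds by definition. For an index $i$, let
$$Q_i=\{\alpha\in\Delta(i)\mid\Adm(\alpha^+)\text{ belongs to all members of }T\}.$$
Then $\Cov(Q_i)\in t$ for almost all $i$. For a singleton, this is the Cover axiom. If $T=R_m(d)$, then $\R_m\Adm(\alpha^+)\notin d$ for all $\alpha\notin Q_i$. So, whenever $m\in F$, the Introspection axiom gives $\R_m\Cov(Q_i)\in d$.

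Suppose that $\alpha^i\in Q_i$ is chosen for almost all $i$. The entries of $(\alpha^i)^+$ are consistent, because $\Adm((\alpha^i)^+)\in t$. Also, $\Adm(\alpha^i)$ belongs to all members of $T$. By Lemma~\ref{limit}, the limit of any such choice belongs to $K_T$.

Let $r=t$ or $r\in R_n(t)$. Since $\Cov(Q_i)\in t$, for almost all $i$ we can choose $\alpha^i\in Q_i$ with $\Fit(\alpha^i)\in r$. Then $r$ fits the limit, which proves (K2). If $r\in D_n(t)$, we can instead choose $\alpha^i\in Q_i$ with $\alpha^i_n\in r$. Then the limit $c$ has $c_n=r$, which proves (K3).
\end{proof}

\begin{theorem}[completeness]\label{main theorem}
The Cover and Introspection axioms are sound and strongly complete for $\Phi_{RD}$.
\end{theorem}
\begin{proof}
Soundness follows from Lemma~\ref{soundness}. Lemma~\ref{key} for singletons gives (C1). If $c\in\C$, then $c_n\in D_n(c_n)$, so Lemma~\ref{key} applies to $T=R_n(c_n)$. Moreover, $c\in K_T$ by the definition of $\C$. This gives (C2). Now apply Lemmas~\ref{coherent lemma} and~\ref{transfer}.
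\end{proof}

\subsection{Completeness for $\R$ alone and for $\D$ alone}

In $\Phi_R$, delete the conjuncts that start with $\D_n$ or $\bD_n$ from the definitions of $\Fit$, $\Adm$, and $\Cov$. We can no longer use $\D_m$ to reach the bearer of a name, so we collect recursively what is true of her. Let $(\Theta_n)_{n\in N}$ be the least family of sets that contain $\top$, are closed under conjunction, and satisfy
$$\R_m\Cov(Q)\vee\bigvee_{\alpha\notin Q}\R_m\Adm(\alpha^+\wedge\theta)\ \in\ \Theta_m$$
for all $F$, $\Sigma$, $Q\subseteq\Delta(F,\Sigma)$, $m\in F$, and $\theta\in\prod_{n\in F}\Theta_n$. Here $\alpha^+\wedge\theta$ is formed entry by entry. The axioms for $\Phi_R$, with the same parameters, are
\begin{equation}\label{R axioms}
\Cov(Q)\vee\bigvee_{\alpha\notin Q}\Adm(\alpha^+\wedge\theta).
\end{equation}
In $\Phi_D$, let $\Fit(\alpha)=\bigwedge_{n\in F}\bD_n\alpha_n$ and $\alpha^+_n=\alpha_n\wedge\Fit(\alpha)$. The axioms are
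\begin{equation}\label{D axioms}
\bD_m\top\qquad\text{and}\qquad\Big(\D_m\bigvee_{\alpha\in Q}\alpha_m\Big)\vee\bigvee_{\alpha\notin Q}\Fit(\alpha^+)\qquad(m\in F).
\end{equation}

\begin{theorem}[completeness]\label{alone theorem}
Axioms \eqref{R axioms} are sound and strongly complete for $\Phi_R$, and axioms \eqref{D axioms} are sound and strongly complete for $\Phi_D$.
\end{theorem}
\begin{proof}
{\em The language $\Phi_R$.} If $\alpha$ describes a world and $\theta$ describes all worlds, then $\alpha^+\wedge\theta$ describes that world. So the proof of Lemma~\ref{soundness} shows, by induction, that members of $\Theta_n$ hold at all pairs $(u,e_u(n))$, and then that \eqref{R axioms} is valid.

For completeness, make four changes in Section~\ref{main section}.
\begin{itemize}
\item Indices are triples $(F,\Sigma,\theta)$, ordered by inclusion and by refinement of $\theta$. They are directed, since each $\Theta_n$ is closed under conjunction.
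\item Members $c$ of $\C$ must also satisfy $\Theta_n\subseteq c_n$ for all $n$.
\item In Lemma~\ref{limit}, assume that the entries of $(\alpha^i)^+\wedge\theta$ are consistent. Each $\eta\in\Theta_n$ follows from $\theta_n$ for almost all indices, so $\neg\eta\notin c_n$. Thus the limit is still in $\C$.
\item In Lemma~\ref{key}, assume of $d$ that $\Theta_m\subseteq d$, and define $Q_i$ using $\Adm(\alpha^+\wedge\theta)$. Then $\Cov(Q_i)\in t$ follows from \eqref{R axioms} or from the definition of $\Theta_m$.
\end{itemize}
The rest of the argument is unchanged, with the clauses about $\D$ omitted.

{\em The language $\Phi_D$.} If $\alpha$ describes $u$, then so does $\alpha^+$, and $w,a\Vdash\Fit(\alpha^+)$ for all $w\sim_a u$. This gives soundness. Lemma~\ref{limit}, without item 2, holds with the same proof when $\C$ is the set of cliques. Let $t\in D_m(s)$ in the canonical frame. For almost all $i$, axiom \eqref{D axioms} with $Q=\{\alpha\mid\Fit(\alpha^+)\in s\}$ yields $\alpha^i$ such that $\Fit((\alpha^i)^+)\in s$ and $\alpha^i_m\in t$. The limit is a clique $c$ that $s$ fits, and $c_m=t$. Since $D_m(s)\ne\varnothing$, Lemmas~\ref{clique lemma} and~\ref{transfer} apply.
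\end{proof}

\subsection{Finite axiomatisations for few names}

The axioms in this subsection are valid because $(u,e_u(n))$ is an $\R_n$- and a $\D_n$-successor of every pair $(u,b)$. The only exception is axiom (e), which is valid for the same reason as Self-Knowledge.

\begin{lemma}\label{one name}
If there is one name, which we omit, then the logic of $\Phi_{RD}$ is axiomatised by
\begin{center}
\begin{tabular}{ll}
(a) $\R\phi\to\bD\phi$, & (b) $\bR(\R\phi\wedge\D\psi)\to\bD(\phi\wedge\psi)$,\\
(c) $\bD\phi\to\bR(\bR\phi\wedge\bD\phi)$, & (d) $\D(\R\phi\to\phi)\wedge\D(\D\phi\to\phi)$,\\
(e) $\D(\R\D\phi\vee\R\neg\D\phi)$.
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
Tuples are now single states. In the canonical frame, let $t\in R(s)$ and $d\in D(s)$. By (a), (b), and (c) respectively, the sets
\begin{gather*}
\{\phi\mid\R\phi\in s\}\cup\{\phi\mid\D\phi\in s\},\\
\{\phi\mid\R\phi\in t\}\cup\{\phi\mid\D\phi\in t\}\cup\{\phi\mid\D\phi\in s\},\\
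\{\phi\mid\R\phi\in s\}\cup\{\bR\phi\wedge\bD\phi\mid\phi\in d\}
\end{gather*}
are consistent. Thus $s$ and $t$ fit members of $D(s)$, and $s$ admits $d$. So $D(s)$ is a range for $s$. Let $\C=\bigcup_sD(s)$. By (d), each $d\in\C$ fits itself. By (e), $D(r)=D(d)$ for all $r\in R(d)$. Hence (C2) holds with the range $D(d)$, and the frame is coherent.
\end{proof}

\begin{lemma}\label{two names}
If $|N|\le2$, then the logic of $\Phi_D$ is axiomatised by $\bD_n\top$, $\D_n(\D_n\phi\to\phi)$, and, for $m\ne n$, the formula $\bD_n(\phi\wedge\D_m\psi)\to\bD_m(\psi\wedge\bD_n\phi)$.
\end{lemma}
\begin{proof}
In the canonical frame each $D_n(s)$ is nonempty, and each $t\in D_n(s)$ satisfies $t\in D_n(t)$. If there is a second name $m$, then by the last axiom the set
$$\{\psi\mid\D_m\psi\in s\}\cup\{\psi\mid\D_m\psi\in t\}\cup\{\bD_n\phi\mid\phi\in t\}$$
is consistent. A maximal consistent extension of it forms, with $t$, a clique that $s$ fits. Apply Lemmas~\ref{clique lemma} and~\ref{transfer}.
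\end{proof}

\subsection{Non-axiomatisability in bounded number of variables}\label{graphs}

The {\em remaining cases} are $\Phi_R$ with $|N|\ge1$, $\Phi_{RD}$ with $|N|\ge2$, and $\Phi_D$ with $|N|\ge3$. In each of them we assign a frame $\FF(G)$ to every graph $G$. A graph is a nonempty set of vertices with a symmetric relation $E$; loops are allowed. Its chromatic number $\chi(G)$ is the least number of colours in a proper colouring, or $\infty$ if there is no finite one.

We call the first names $1,2,3$. Any further name has the same relations as name $1$, and each tuple $c$ below is extended to such names by $c_n=c_1$.

\medskip\noindent{\em Language $\Phi_R$.} The states are $\rho$, $*$, and $a_v$ for each vertex $v$. Let $A$ be the set of all $a_v$, and put
$$R_1(\rho)=A,\qquad R_1(*)=A\cup\{*\},\qquad R_1(a_v)=\{a_u\mid uEv\}\cup\{*\}.$$

\noindent{\em Language $\Phi_{RD}$.} The states are $\rho$, $z$, $*$, and $a_v,b_v$ for each vertex $v$. Let $A$ and $B$ be the sets of all $a_v$ and all $b_v$. For every state $s$, put $D_1(s)=A\cup\{*\}$ and $D_2(s)=B\cup\{*\}$. The other relations are:
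$$\begin{array}{c|l|l}
s&R_1(s)&R_2(s)\\ \hline
\rho&A\cup\{z\}&B\cup\{z\}\\
z,\,*&A\cup\{*\}&B\cup\{*\}\\
a_v&A\cup\{*\}&\{b_u\mid uEv\}\cup\{*\}\\
b_v&\{a_v,*\}&B\cup\{*\}
\end{array}$$

\noindent{\em Language $\Phi_D$.} The states are $\rho$, $*$, and $a^i_v,b^i_v$ for each vertex $v$ and each $i\in\mathbb Z_3$. Let $A^i$ and $B^i$ be the sets of all $a^i_v$ and all $b^i_v$, and let $A$ and $B$ be their unions over $i$. The relations are:
$$\begin{array}{c|l|l|l}
s&D_1(s)&D_2(s)&D_3(s)\\ \hline
*&\{*\}&A\cup\{*\}&B\cup\{*\}\\
\rho&\{\rho,*\}&A\cup\{*\}&B\cup\{*\}\\
a^i_v&\{\rho,*\}&\{a^i_v,*\}\cup A^{i+1}&\{b^i_u\mid uEv\}\cup B^{i+1}\cup\{*\}\\
b^i_v&\{\rho,*\}&\{a^i_v,*\}\cup A^{i+1}&\{b^i_v,*\}\cup B^{i+1}
\end{array}$$

Each frame has at most six {\em sorts} $x$ of states $x_v$ indexed by vertices.

\begin{lemma}\label{loop}
If $G$ has a loop, then $\FF(G)$ is an image of the frame of an epistemic model.
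\end{lemma}
\begin{proof}
Let $oEo$. By Lemma~\ref{representation}, it suffices to present $\FF(G)$ as an image of a full regular frame. In the first two cases we check that each entry of a tuple in $\C$ fits that tuple and that $\C$ is a range for every state. Then Lemma~\ref{coherent lemma} applies.

For $\Phi_R$, let $\C=\{*,a_o\}$. Both $*$ and $a_o$ fit both members of $\C$, and every state has one of them as a successor.

For $\Phi_{RD}$, let $\C$ consist of $(*,*)$, $(a_o,b_o)$, all $(a_v,*)$, and all $(*,b_v)$. By the table, each entry fits its tuple. The states $z$ and $*$ fit all members of $\C$, and each $R_n(s)$ contains one of them. This gives (K1). The state $\rho$ fits $(a_o,b_o)$, and all other states fit $(*,*)$. This gives (K2). Condition (K3) is clear.

For $\Phi_D$, the tuples $(*,*,*)$, $(*,a^i_v,*)$, $(*,*,b^i_v)$, and $(\rho,a^i_o,b^i_o)$ are cliques. Since $*$ is a successor of every state for every name, the first three kinds meet the requirement of Lemma~\ref{clique lemma} for all successors other than $\rho$. For the successor $\rho$, note that $\rho$, $a^i_v$, and $b^i_v$ all fit $(\rho,a^{i+1}_o,b^{i+1}_o)$.
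\end{proof}

\begin{lemma}\label{refutation}
For each $\ell\ge1$ there is a valid formula $\psi_\ell$ that is not valid on any $\FF(G)$ with $\chi(G)\le\ell$.
\end{lemma}
\begin{proof}
Let $\gamma_1,\dots,\gamma_{3\ell}$ be distinct variables, let $\gamma_0=\neg(\gamma_1\vee\dots\vee\gamma_{3\ell})$, and let $q$ be another variable. With $j$ ranging over $0,\dots,3\ell$, define $\psi_\ell$ as follows:
\begin{align*}
\Phi_R:&\quad\textstyle\bigvee_j\bR_1(\gamma_j\wedge\bR_1\gamma_j),\\
\Phi_{RD}:&\quad\textstyle\R_1q\wedge\R_2q\to\bigvee_j\bD_1\big(q\wedge\gamma_j\wedge\bR_2(q\wedge\bR_1\gamma_j)\big),\\
\Phi_D:&\quad\textstyle\bD_1q\to\bigvee_j\bD_2\big(\gamma_j\wedge\bD_1q\wedge\bD_3(\bD_1q\wedge\bD_2\gamma_j)\big).
\end{align*}
To see that the first two hold at $(w,a)$, choose $j$ with $w,e_w(1)\Vdash\gamma_j$, and witness all diamonds in the world $w$. For the third, take $u\sim_a w$ with $u,e_u(1)\Vdash q$, choose $j$ with $u,e_u(2)\Vdash\gamma_j$, and witness all diamonds in $u$.

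Now colour $G$ properly with $\ell$ colours. Give $a_v$ the colour of $v$, and give $a^i_v$ the pair consisting of $i$ and the colour of $v$. Let $\gamma_1,\dots,\gamma_{3\ell}$ denote these colour classes, some possibly empty. Then $\gamma_0$ holds exactly outside $A$. We check that $\psi_\ell$ fails at $\rho$.

For $\Phi_R$, no $a_v$ has a successor of its own colour.

For $\Phi_{RD}$, make $q$ false only at $*$. The antecedent holds at $\rho$. A path witnessing a disjunct goes to some $a_v$, then to some $b_u$ with $uEv$, and then to $a_u$ or $*$. Neither has the colour of $a_v$.

For $\Phi_D$, make $q$ true only at $\rho$, so that $\bD_1q$ is false only at $*$. A witnessing path goes to some $a^i_v$, and then to some $b^i_u$ with $uEv$ or into $B^{i+1}$. It ends at $a^i_u$, at $*$, or in $A^{i+1}\cup A^{i+2}$. None of these states has the colour of $a^i_v$.
\end{proof}

Fix a valuation on $\FF(G)$ and a set $\Sigma$ of formulae closed under subformulae. Vertices $u$ and $v$ are {\em $\Sigma$-twins} if $x_u$ and $x_v$ agree on $\Sigma$ for each sort $x$.

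\begin{lemma}\label{twins}
If $u$ and $v$ are adjacent $\Sigma$-twins, then adding a loop at $v$ does not change the truth value of any formula in $\Sigma$ at any state.
\end{lemma}
\begin{proof}
Each new arrow has the form $x_v\to y_v$, where $x_v\to y_u$ is an old arrow for the same modality. Since $y_u$ and $y_v$ agree on $\Sigma$, the statement follows by induction on formulae.
\end{proof}

A {\em rule} has finitely many premises and a conclusion, and it may be applied under any substitution of formulae for variables. An axiom is a rule without premises. A rule is {\em truth-preserving} if its conclusion holds at all pairs of any epistemic model in which its premises hold at all pairs. Modus Ponens, Necessitation, Monotonicity, and valid axioms are examples.

\begin{theorem}[non-axiomatisability]\label{variables theorem}
In each of the remaining cases, and for each $k$, no set of truth-preserving rules, each containing at most $k$ variables, derives all valid formulae.
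\end{theorem}
\begin{proof}
Let $G$ be the complete loopless graph on $\ell=2^{6k}+1$ vertices. Consider one of the rules and a valuation on $\FF(G)$ under which its premises hold at all states. There are distinct vertices $u,v$ such that $x_u$ and $x_v$ agree on the variables of the rule for each sort $x$. Exchanging $u$ and $v$ is an automorphism of $\FF(G)$ that preserves these variables. So $u$ and $v$ are twins for the set of all formulae in these variables.

Add a loop at $v$. By Lemma~\ref{twins}, the premises still hold at all states. By Lemma~\ref{loop}, we can pull the valuation back to an epistemic model, where they hold at all pairs. Then so does the conclusion. By surjectivity and Lemma~\ref{twins}, the conclusion holds at all states of $\FF(G)$.

The valuation was arbitrary, so the same is true of all substitution instances of the rule. Hence all derivable formulae are valid on $\FF(G)$. By Lemma~\ref{refutation}, $\psi_\ell$ is not derivable.
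\end{proof}

Together with Theorem~\ref{at theorem} and Lemmas~\ref{one name} and~\ref{two names}, this gives the table in the introduction.

\begin{theorem}[classification]\label{classification}
Let $N$ be finite and nonempty. The logic of $\Phi_{RD@}$ is finitely axiomatisable. The logic of $\Phi_D$ is finitely axiomatisable iff $|N|\le2$, and the logic of $\Phi_{RD}$ iff $|N|=1$. The logic of $\Phi_R$ is not finitely axiomatisable.
\end{theorem}

\subsection{Non-axiomatisability by canonical formulae}

A formula is {\em canonical} if it is valid on the canonical frame of the system that has it as the only additional axiom. All Sahlqvist formulae are canonical. Consider a sequence of frames or graphs, each given as an image of the next. Its {\em inverse limit} consists of the sequences of points that are compatible with the given maps, related coordinatewise. We use two published results.
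\begin{itemize}
\item[(A)] For each $k$ there is such a sequence of finite loopless graphs, all of chromatic number at least $k$, whose inverse limit is 2-colourable~\cite{hv}.
\item[(B)] A canonical formula valid on all members of such a sequence of finite frames is valid on its inverse limit~\cite{goldblatt}; see also~\cite[Proposition 2.5 and Lemma 2.6]{kikot}.
\end{itemize}

\begin{lemma}\label{high}
A valid formula with $r$ subformulae is valid on $\FF(G)$ whenever $\chi(G)>2^{6r}$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of subformulae. Under any valuation there are at most $2^{6r}$ classes of $\Sigma$-twins, so some twins are adjacent. Apply Lemmas~\ref{twins} and~\ref{loop}.
\end{proof}

\begin{theorem}[non-axiomatisability]\label{canonical theorem}
In each of the remaining cases, every axiomatisation of the logic contains infinitely many non-canonical formulae.
\end{theorem}
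\begin{proof}
Suppose that the non-canonical axioms form a finite set $\Gamma_0$. By Lemma~\ref{high}, there is $\ell\ge2$ such that $\Gamma_0$ is valid on $\FF(G)$ whenever $\chi(G)\ge\ell$. The formula $\psi_\ell$ is derivable from $\Gamma_0$ and a finite set $\Gamma_1$ of canonical axioms. Choose $k$ such that $\Gamma_1$ is valid on $\FF(G)$ whenever $\chi(G)\ge k$.

Take the sequence from (A). Add to each member a disjoint complete loopless graph on $\ell$ vertices, mapped identically. Call the resulting graphs $G_i$ and their inverse limit $G$. Then $\chi(G_i)\ge k$ and $\chi(G)=\ell$.

In our frames, for a given modality and given sorts, the arrow $x_v\to y_u$ is present always, never, exactly when $u=v$, or exactly when $uEv$. Arrows to and from the other states do not depend on vertices. Hence each $\FF(G_i)$ is an image of $\FF(G_{i+1})$, and $\FF(G)$ is isomorphic to the inverse limit of these frames. Thus $\Gamma_1$ is valid on $\FF(G)$ by (B), and $\Gamma_0$ is valid on it by the choice of $\ell$. Then so is $\psi_\ell$, contrary to Lemma~\ref{refutation}.
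\end{proof}

\subsection{Non-axiomatisability of $\R$ in bounded modal depth}

We now show that the unbounded depth of axioms \eqref{R axioms} is necessary. In this subsection all names have the same relation $R$, and tuples are constant, so we identify them with states. Then $s$ fits $c$ if $c\in R(s)$, and $s$ admits $c$ if $c$ can be reached from $s$ in exactly two steps. Formulae displayed below use one fixed name, which we omit.

The frame $\HH$ has the states $\rho$ and $d_i,h_i,x_i,y_i,z_i$ for $i\ge0$, with
\begin{align*}
R(\rho)&=\{d_0\},& R(d_i)&=\{d_i,h_i,x_i,z_i\},& R(h_i)&=\{d_i,h_i,x_i\},\\
R(x_i)&=\{y_i,d_{i+1},h_{i+1}\},& R(y_i)&=\{d_i,h_i,d_{i+1}\},& R(z_i)&=\{y_i,d_i,h_i\}.
\end{align*}
The frame $\HH_k$ is obtained by deleting the loop at $d_k$.

\begin{lemma}\label{shallow}
Each valid formula of $\Phi_R$ of modal depth at most $k$ is valid on $\HH_k$.
\end{lemma}
\begin{proof}
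Direct inspection, which uses none of the loops at the states $d_j$, shows that $\{h_i,h_{i+1}\}$ is a range for $d_i,h_i,x_i,y_i$, and that $\{h_i\}$ is a range for $z_i$. Hence the generated subframe of $\HH_k$ on all states but $\rho$ is coherent, with $\C=\{h_i\mid i\ge0\}$. By Lemmas~\ref{coherent lemma} and~\ref{transfer}, all valid formulae hold at these states under any valuation.

In $\HH$, in addition, $\{d_i,d_{i+1}\}$ is a range for $d_i,h_i,x_i,z_i$, and $\{d_0\}$ is a range for $\rho$. Hence $\HH$ is coherent, with $\C=\{d_i,h_i\mid i\ge0\}$, and all valid formulae are valid on it. The distance from $\rho$ to $d_k$ exceeds $k$. So a formula of depth at most $k$ has the same truth value at $\rho$ in $\HH$ and in $\HH_k$.
\end{proof}

\begin{lemma}\label{deep}
Some valid formula of $\Phi_R$ is not valid on $\HH_k$.
\end{lemma}
\begin{proof}
Let $\eta_k=\R r\to r$ and, for $i<k$, let
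$$\eta_i=\big(\bR\R p_i\wedge\bR\R\R q_i\to\bR\,\bR(p_i\wedge q_i\wedge\eta_{i+1})\big),$$
where $r,p_i,q_i$ are distinct variables. Write $e_u$ for the bearer of the fixed name in world $u$. We show by downward induction that $\eta_i$ holds at all pairs $(u,e_u)$. For $i=k$, such a pair is its own successor. For $i<k$, let $b=e_u$ and suppose that the antecedent holds at $(u,b)$. There are $v,v'\sim_b u$ with $v,b\Vdash\R p_i$ and $v',b\Vdash\R\R q_i$. The former gives $v,e_v\Vdash p_i$. The latter gives $v,e_{v'}\Vdash\R q_i$, and so $v,e_v\Vdash q_i$. The pair $(v,e_v)$ satisfies $\eta_{i+1}$ and is reached from $(u,b)$ through $(v,b)$. This completes the induction, and it follows that $\bR\eta_0$ is valid.

In $\HH_k$, make $r$ false only at $d_k$. For $i<k$, make $p_i$ true exactly on $R(x_i)$, and $q_i$ true exactly on $\{d_i,h_i,x_i,z_i,d_{i+1}\}$, the set of states two steps from $z_i$. Then $\eta_k$ fails at $d_k$. The antecedent of $\eta_i$ holds at $d_i$, and $p_i\wedge q_i$ holds only at $d_{i+1}$. By downward induction, $\eta_i$ fails at $d_i$. Thus $\bR\eta_0$ fails at $\rho$.
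\end{proof}

Validity on a frame is preserved by substitution, Modus Ponens, and Necessitation. Hence Lemmas~\ref{shallow} and~\ref{deep} give the following result.

\begin{theorem}[non-axiomatisability]\label{depth theorem}
For any nonempty set of names, the logic of $\Phi_R$ has no axiomatisation of bounded modal depth.
\end{theorem}

\section{Agent-specific names}

The paper~\cite{no} also considers names such as ``my mother'', whose bearer $e^a_w(n)$ depends on the agent. In items 3 and 4 of Definition~\ref{sat}, the agents $e_w(n)$ and $e_u(n)$ are then replaced by $e^a_w(n)$ and $e^a_u(n)$. The obstacles above disappear in this setting, so they come from the fact that agents share their names for each other.

\begin{theorem}[completeness]\label{specific theorem}
With agent-specific names, the axioms $\R_n\phi\to\bD_n\phi$ are sound and strongly complete for $\Phi_{RD}$.
\end{theorem}
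\begin{proof}
The pair $(w,e^a_w(n))$ is both an $\R_n$- and a $\D_n$-successor of $(w,a)$. This gives soundness. In the canonical frame, the axiom makes $R_n(s)\cap D_n(s)$ nonempty. Let $\kappa$ be an infinite cardinal no smaller than this frame. Start with one world and one agent, and label this pair by a given maximal consistent set.

Whenever a pair $(w,a)$ receives a label $s$, create at the next stage a class $C$ of $\sim_a$ consisting of $w$ and $\kappa$ new worlds. Also create distinct new agents $e^a_u(n)$ for $u\in C$ and $n\in N$. Label $(w,e^a_w(n))$ by a member of $R_n(s)\cap D_n(s)$. For $u\in C\setminus\{w\}$, label the pairs $(u,e^a_w(n))$ by members of $R_n(s)$ and the pairs $(u,e^a_u(n))$ by members of $D_n(s)$, using every member of each set.

An agent's pairs are labelled only at the stage when she is created, so her classes are disjoint. After $\omega$ stages, complete each $\sim_a$ by singleton classes and define the remaining extensions arbitrarily. The labelled pairs form a generated subframe, on which the labelling is a bounded morphism into the canonical frame. Pull back the canonical valuation.
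\end{proof}

\section{Conclusion}

We have axiomatised de re and de dicto knowledge in the egocentric setting, together and separately, and found the exact number of names at which each logic stops being finitely axiomatisable. Theorem~\ref{variables theorem} covers all truth-preserving rules. It does not cover rules that preserve only validity, or rules with side conditions on fresh variables. Whether such rules yield a finite system for $\R$ and $\D$ with two or more names remains open.

\begin{thebibliography}{99}

\bibitem{brv} P.~Blackburn, M.~de~Rijke, and Y.~Venema. {\em Modal Logic}. Cambridge University Press, 2001.

\bibitem{en} S.~Epstein and P.~Naumov. Epistemic logic of know-who. In {\em Proceedings of AAAI}, pages 11479--11486, 2021.

\bibitem{ent} S.~Epstein, P.~Naumov, and J.~Tao. An egocentric logic of de dicto and de re knowing who. {\em Journal of Logic and Computation}, exad053, 2023.

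\bibitem{goldblatt} R.~Goldblatt and I.~Hodkinson. The McKinsey--Lemmon logic is barely canonical. {\em Australasian Journal of Logic}, 5:1--19, 2007.

\bibitem{gh} A.~J. Grove and J.~Y. Halpern. Naming and identity in epistemic logics. Part I: the propositional case. {\em Journal of Logic and Computation}, 3:345--378, 1993.

\bibitem{hodkinson} I.~Hodkinson. Hybrid formulas and elementarily generated modal logics. {\em Notre Dame Journal of Formal Logic}, 47:443--478, 2006.

\bibitem{hv} I.~Hodkinson and Y.~Venema. Canonical varieties with no canonical axiomatisation. {\em Transactions of the American Mathematical Society}, 357:4579--4605, 2005.

\bibitem{hughes} G.~E. Hughes. Every world can see a reflexive world. {\em Studia Logica}, 49:175--181, 1990.

\bibitem{kikot} S.~Kikot. A dichotomy for some elementarily generated modal logics. {\em Studia Logica}, 103, 2015. Numbering as in arXiv:1406.5700.

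\bibitem{no} P.~Naumov and A.~Ovchinnikova. De re and de dicto knowledge in egocentric setting. arXiv:2308.00001, 2023.

\bibitem{np} P.~Naumov and A.~Pavlova. An epistemic perspective on agent awareness. arXiv:2511.05977, 2025.

\bibitem{nt} P.~Naumov and J.~Tao. An egocentric logic of knowing how to tell them apart. {\em Journal of Symbolic Logic}, published online 2023.

\bibitem{prior} A.~N. Prior. Egocentric logic. {\em No\^us}, 2:191--207, 1968.

\bibitem{wws} Y.~Wang, Y.~Wei, and J.~Seligman. Quantifier-free epistemic term-modal logic with assignment operator. {\em Annals of Pure and Applied Logic}, 173:103071, 2022.

\end{thebibliography}
\end{document}
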